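# Sharp Growth Thresholds for the Linear Independence of Deep Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang showed that neurons of every depth and width are linearly independent, apart from trivial cases, when the activation has a certain doubly exponential growth. Such activations keep this property under bounded perturbations. We ask how much growth is needed. For stability under perturbation the threshold is exactly polynomial: no continuous activation of polynomial growth is stable, while every nondecreasing bound that is not polynomially bounded admits a stable analytic activation. If the activation has a uniformly continuous derivative of some order, an arbitrarily close analytic activation already has dependent three-layer neurons. For criteria that use only the order of growth, the threshold is exponential.

## 1 Introduction

To recover a neural network from the function it computes, one needs to know when its neurons and the constant function are linearly dependent. Two causes of dependence exist for every activation: a neuron is constant, or two neurons have the same pre-activation. We call an activation *independent* if there is no other cause, at any depth or width (Definition 2.1).

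The proof of Zhang's Theorem 4.1 in [1] shows that $\sigma$ is independent whenever

$$\sigma(x)=\Theta\big(\exp(e^{x^5})\big)\ \ (x\to\infty),\qquad \sigma(x)=\Theta\big(\exp(e^{-x^3})\big)\ \ (x\to-\infty).$$

That proof uses only these asymptotics. Consequently the independent activations contain a ball in the uniform norm [1, Proposition 4.1(a)]. The growth required is far from that of any activation in use, which leads to our question:

> *How slowly can an activation grow if its independence is to survive small perturbations, or to follow from its order of growth alone?*

Most other results concern one activation or a rigid family. Identifiability for Tanh was proved by Sussmann [2] for one hidden layer, by Fefferman [3] for generic deep networks, and by Vlačić and Bölcskei [4] in general. The last two authors also approximate many common activations uniformly by analytic ones with identifiable deep networks [5]. That is a density statement, and it provides no neighborhood of good activations. For a fixed architecture without bias, Kohn, Marchetti, Massarenti and Mella [6] and Chang and Hendi [7] obtain Zariski open sets of good polynomial activations. Grohs and Trödler [8] prove stability in the parameters and samples, with the activation fixed to Tanh. To our knowledge, the doubly exponential examples of [1] were the only activations known to be stably independent at all depths, and no lower bound was known.

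We prove the following.

**(a) Polynomial growth is never enough.** Every continuous activation of polynomial growth is a uniform limit of smooth activations that are not independent (Theorem 4.1).

**(b) Anything more is enough.** Let $\omega\ge1$ be nondecreasing and not bounded by a polynomial. There is an analytic $\sigma$ with $|\sigma(x)|\le\omega(|x|)$ such that $\sigma+e$ is independent for every function $e$ of polynomial growth (Theorem 4.2).

**(c) For growth criteria the threshold is exponential.** The doubly exponential rates above can be replaced by rates below any prescribed superexponential function. Every order of growth that is at most exponential is attained by a smooth activation that is not independent (Theorem 4.3).

**(d) Analyticity does not restore stability for ordinary activations.** If $\sigma^{(S)}$ is uniformly continuous, then $\sigma$ is a limit, uniformly with $S$ derivatives, of analytic activations whose three-layer neurons are dependent (Theorem 5.1). Three layers cannot be replaced by two (Proposition 5.1).

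Section 2 fixes notation and Section 3 prepares the constructions. Section 4 treats arbitrary depth. Section 5 treats two and three layers by different methods.

## 2 Notations and Assumptions

An activation is a function $\sigma:\mathbb R\to\mathbb R$. "Smooth" means $C^\infty$, and "analytic" means real analytic on $\mathbb R$. As in [1], $\|f\|_S=\sup_x\sum_{s=0}^S|f^{(s)}(x)|$. A function has *polynomial growth* if $|f(x)|\le A(1+|x|)^K$ on $\mathbb R$ for some $A,K$. We write $\sigma\asymp\rho$ if $c\rho(x)\le\sigma(x)\le C\rho(x)$ for all large $|x|$, with $c,C>0$. Finally, $\Delta f(x)=f(x+1)-f(x)$.

A network with $L\ge1$ hidden layers is

$$h^0=x\in\mathbb R^d,\qquad h^l=\sigma(W^lh^{l-1}+b^l)\quad(1\le l\le L),\qquad H=a_0+a\cdot h^L .$$

Two-layer and three-layer networks are the cases $L=1$ and $L=2$. Let $\mathcal U_L$ be the vector space of all such $H$, with arbitrary widths, and let $\mathcal U_0$ consist of the affine functions.

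**Definition 2.1 (Independent activation).** The activation $\sigma$ is *independent to depth $L$* if the following holds for every $d$ and every $l<L$: whenever $u_1,\dots,u_m\in\mathcal U_l$ are distinct and nonconstant, the functions $1,\sigma(u_1),\dots,\sigma(u_m)$ are linearly independent. It is *independent* if this holds for all $L$.

**Definition 2.2 (Reduced network).** A network is *reduced* if, in every hidden layer, the rows $(W^l_j,b^l_j)$ are distinct and the weight rows $W^l_j$ are nonzero. It is *$n$-reduced* if, in addition:

- $d$, $L$, all widths, and the absolute values of all entries of $W^l,b^l$ are at most $n$;
- weight rows have norm at least $1/n$;
- two rows $(W^l_j,b^l_j)$ of the same layer are at distance at least $1/n$.

Each reduced network is $n$-reduced for all large $n$.

**Lemma 2.1.** *An activation is independent to depth $L$ if and only if no reduced network with at most $L$ hidden layers and $(a_0,a)\ne0$ vanishes identically.*

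*Proof.* Suppose $\sigma$ is independent to depth $L$, and take a reduced network. If $1$ and the components of $h^{l-1}$ are linearly independent, the pre-activations in layer $l$ are distinct and nonconstant. Hence $1$ and the components of $h^l$ are linearly independent, and induction gives $H\not\equiv0$.

Conversely, compute distinct nonconstant $u_1,\dots,u_m\in\mathcal U_l$ with a common set of hidden layers. Working upward, absorb constant neurons into biases and merge neurons that are equal as functions. The remaining layers are reduced, and so is the additional layer $\sigma(u_1),\dots,\sigma(u_m)$. ∎

**Definition 2.3 (Regular activation).** A smooth function is *regular* if it and each of its derivatives is monotone near $+\infty$ and near $-\infty$.

Every smooth function definable in an o-minimal expansion of the real field is regular, by the monotonicity theorem [9]. Examples are Sigmoid, Tanh, Softplus and Swish.

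We use Whitney's approximation theorem [10, Lemma 6] in the following form. If $f$ is smooth and $\eta>0$ is continuous on $\mathbb R$, there is an analytic $g$ with $|g^{(j)}(x)-f^{(j)}(x)|<\eta(x)$ whenever $0\le j\le|x|$.

## 3 Preparing Lemmas and Propositions

Sections 3.1 and 3.2 prepare the lower bounds. We first show that polynomial growth forces one of four fixed networks to take a bounded value in every interval of length 2. We then deform the activation so that its values nearly always lie at such points. Section 3.3 prepares the matching example.

### 3.1 Differences of Functions of Polynomial Growth

In this subsection $\tau$ is continuous, $|\tau(x)|\le A(1+|x|)^K$ for an integer $K\ge1$, and $k=2K$. Call a compact interval $J$, possibly a point, *long* if $|J|^2\ge\operatorname{dist}(0,J)$.

**Lemma 3.1.** *There is $B=B(A,K)\ge4$ such that every long interval contains a point where $|\Delta^k\tau|\le B$.*

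*Proof.* Put $\lambda=|J|$, so that $J\subset[-\lambda-\lambda^2,\lambda+\lambda^2]$. If $\lambda<k$, the claim follows from the growth bound. Otherwise let $p=\lfloor\lambda/k\rfloor$, so $\lambda<2kp$. Consider the $k$-th difference of $\tau$ with step $p$ at the left endpoint of $J$. Its absolute value is at most

$$2^kA(1+\lambda+\lambda^2)^K\le Bp^k .$$

It is also a sum of $p^k$ values of $\Delta^k\tau$ at points of $J$. By continuity, $\Delta^k\tau$ attains the mean of these values on $J$. ∎

**Proposition 3.1 (Four networks).** *In every closed interval of length 2 there is a point at which one of*

$$N_1=\Delta^2\tau,\qquad N_2=(\Delta^2\tau)\circ\tau,\qquad N_3=(\Delta^k\tau)\circ(\Delta\tau)\circ\tau,\qquad N_4=(\Delta^k\tau)\circ\Delta(\tau\circ\tau)$$

*has absolute value at most $B$.*

*Proof.* Let $I=[a,a+2]$ and $J=\tau(I)$. We may assume that $|N_1|,|N_2|>4$ on $I$. Then $\Delta^2\tau$ has constant sign on $J$, with absolute value greater than 4. Put

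$$F=(\Delta\tau)\circ\tau,\qquad G=\Delta(\tau\circ\tau).$$

By Lemma 3.1 it suffices to show that $F(I)$ or $G(I)$ is long.

Suppose $F(I)$ is not long, and let $\mu=\min_I|F|$. Then $|F(I)|<\sqrt\mu$. So $\Delta\tau$ has constant sign on $J$, and

$$\mu\le|\Delta\tau|\le\mu+\sqrt\mu\quad\text{on }J. \tag{3.1}$$

Since $|\Delta^2\tau(a)|>4$, the range of $|\Delta\tau|$ on $[a,a+1]$ has length greater than 2. Hence there are $y,y'\in[a,a+1]$ and an integer $p\ge1$ such that

$$|\tau(y+1)-\tau(y)|=p,\qquad|\tau(y'+1)-\tau(y')|=p+1.$$

Up to sign, $F(y+1)-F(y)$ is a sum of $p$ values of $\Delta^2\tau$ on $J$. Therefore $\sqrt\mu>4p$. Likewise $G(y)$ and $G(y')$ are, up to sign, sums of $p$ and of $p+1$ values of $\Delta\tau$ on $J$. By (3.1),

$$|G(y)|\le p(\mu+\sqrt\mu)\le2p\mu,\qquad|G(y')|\ge(p+1)\mu .$$

It follows that

$$|G(I)|\ge\mu-p\sqrt\mu\ge3p\sqrt\mu\ge\sqrt{2p\mu}\ge|G(y)|^{1/2},$$

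so $G(I)$ is long. ∎

**Remark 3.1.** As written, each $N_i$ is a reduced network with one input, at most three hidden layers and $a\ne0$. Its parameters do not depend on $\tau$.

### 3.2 Activations with Plateaus

Let $I_1,I_2,\dots$ be nondegenerate compact intervals with disjoint interiors that form a locally finite cover of $\mathbb R$. Let $J_1,J_2,\dots$ be compact intervals, and let $\tau_0$ be continuous with $\tau_0(I_j)\subset J_j$. Call $\tau$ *admissible* if it is continuous, satisfies $\tau(I_j)\subset J_j$, and agrees with $\tau_0$ at the endpoints of $I_j$, for every $j$. We write $N^\tau$ for a network $N$ evaluated with activation $\tau$.

**Proposition 3.2.** *Let $N_1,\dots,N_s$ be reduced networks with one input, at most $L$ hidden layers and $a\neq0$, and let $B\ge0$. Suppose that for every admissible $\tau$ and every $j$ there is $y\in J_j$ with $\min_i|N_i^\tau(y)|\le B$. Then some smooth admissible activation is not independent to depth $L+3$.*

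*Proof.* Let $M$ bound the number of neurons in each $N_i$, and put $n_j=jM+3$. Write $i\sim j$ if $\operatorname{dist}(I_i,I_j)\le1$. By local finiteness we can choose $\lambda_j>0$ with

$$4\sum_j\lambda_jn_j\sum_{i\sim j}n_i<1. \tag{3.2}$$

*Construction.* We define admissible functions $\tau_1,\tau_2,\dots$, and mark finitely many points at each stage. The value at a marked point is never changed afterwards. At the start only $0$ is marked.

At stage $j$, choose $y_j\in J_j$ and $i$ with $|N_i^{\tau_{j-1}}(y_j)|\le B$. This evaluation reads $\tau_{j-1}$ at no more than $M$ points. Mark them. Let $P_j$ consist of the endpoints of $I_j$ and all marked points in $I_j$, so $|P_j|\le n_j$. Leave $\tau_{j-1}$ unchanged outside $I_j$, and on $I_j$ set

$$\tau_j=y_j+\sum_{p\in P_j}\big(\tau_{j-1}(p)-y_j\big)\chi_p .$$

Here the $\chi_p$ are smooth, take values in $[0,1]$ and have disjoint supports. Each $\chi_p$ equals 1 near $p$ and is supported within distance $\lambda_j$ of $p$. The function $\tau_j$ is admissible.

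Let $\tau$ equal $\tau_j$ on $I_j$ for every $j$. It is admissible. It is smooth, because it is constant near every endpoint, and it is also constant near $0$. As marked values were preserved,

$$\min_i|N_i^\tau(y_j)|\le B\quad\text{for every }j. \tag{3.3}$$

*Choice of a shift.* The set $E_j=\{x\in I_j:\tau(x)\ne y_j\}$ is covered by $n_j$ intervals of length $2\lambda_j$. So $E_i-E_j$ is covered by $n_in_j$ intervals of length $2(\lambda_i+\lambda_j)$. Put $E=\bigcup_jE_j$. By (3.2) there is $h\in(0,1)$ outside $E-E$. For every $x$, one of $x$ and $x+h$ lies outside $E$. By (3.3), at every $x$ one of the $2s$ functions

$$N_i^\tau(\tau(x)),\qquad N_i^\tau(\tau(x+h))\qquad(1\le i\le s)$$

has absolute value at most $B$.

*The relation.* Suppose $\tau$ is independent to depth $L+3$. The induction in Lemma 2.1 shows that these $2s$ functions are nonconstant. Composing with $\tau$ as often as needed gives nonconstant $Z_1,\dots,Z_{2s}\in\mathcal U_{L+1}$ for which $\min_i|Z_i|$ is bounded on $\mathbb R$.

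For $t>0$ the functions $Y_i=\tau(tZ_i)-\tau(0)\in\mathcal U_{L+2}$ are nonconstant. Since $\tau$ is constant near $0$, we can fix $t$ so small that at every $x$ at least one $Y_i$ vanishes. Then, for any real numbers $c_i$,

$$\sum_{D\subset\{1,\dots,2s\}}(-1)^{|D|}\,\tau\Big(\sum_{i\in D}c_iY_i\Big)\equiv0 .$$

Indeed, where $Y_i=0$, the terms for $D$ and $D\cup\{i\}$ with $i\notin D$ cancel. For $(c_i)$ outside finitely many proper subspaces, the inner sums with $D\ne\emptyset$ are distinct and nonconstant. This contradicts independence to depth $L+3$. ∎

### 3.3 Polynomial Blocks

Our stable activation will resemble a different polynomial at each of several widely separated scales. After rescaling, the biases become very small, so we need an estimate for neurons that nearly coincide. We obtain it from divided differences $r[z_1,\dots,z_j]$, which for a polynomial $r$ are polynomials in the nodes.

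The next proof is an incidence dimension count, like the one used for linear relations in [6, Theorem 2.3]. Here it is applied to polynomial relations and to nodes that may coincide.

**Lemma 3.2.** *Given positive integers $n,D,N$ with $N$ even, there is a polynomial $r\ne0$ with the following properties.*

*(a) It is divisible by $z^N$, and all its derivatives of even order are nonnegative on $\mathbb R$.*

*(b) Let $\ell_1,\dots,\ell_n$ be nonconstant real affine functions of $t$, not necessarily distinct. Let $G(t,y_1,\dots,y_n)$ be a nonzero real polynomial of degree at most $D$. Then*

$$G\big(t,\ r[\ell_1],\ r[\ell_1,\ell_2],\ \dots,\ r[\ell_1,\dots,\ell_n]\big)\not\equiv0 .$$

*Proof.* The pairs $(\ell,G)$ in (b) form a semialgebraic set $\Pi$. Fix an integer $J>\dim\Pi$, and let $V=\{z^Ns(z):\deg s\le2nJ\}$.

Fix $(\ell,G)\in\Pi$. Choose $t_1,\dots,t_J$ such that $G(t_i,\cdot)\not\equiv0$, and such that $z^N$ and the polynomials $\pi_i(z)=\prod_j(z-\ell_j(t_i))$ are pairwise coprime. Each successive choice excludes only finitely many values.

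The $n$ divided differences at $t_i$ are the coordinates of $r \bmod\pi_i$ in the Newton basis. By the Chinese remainder theorem, they define a surjective linear map $V\to(\mathbb R^n)^J$. If (b) fails for this pair, the image of $r$ lies in the product of the zero sets of the $G(t_i,\cdot)$. Such $r$ therefore form a set of codimension at least $J$ in $V$.

Taking the union over $\Pi$, the polynomials violating (b) form a semialgebraic set of dimension less than $\dim V$. So (b) holds on a dense subset of $V$.

Now let $r_0=z^N(1+z^2+\dots+z^{2nJ})$. For even $k\le\deg r_0$, the polynomial $r_0^{(k)}/z^{\max(N-k,0)}$ is positive on $\mathbb R$ and has the largest degree possible for an element of $V$. Thus (a) holds on a neighborhood of $r_0$ in $V$. ∎

For a polynomial $g$ in $m$ variables, let $\|g\|$ be the maximum of $|g|$ on $[-1,1]^m$.

**Lemma 3.3.** *Given $n,D$ and an even $N$, there are $c>0$ and a polynomial $r\neq0$ satisfying Lemma 3.2(a) such that*

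$$\big\|y\mapsto g\big(r(Wy+\varepsilon b)\big)\big\|\ge c\,\varepsilon^{n^2D}\|g\|$$

*for every layer $(W,b)$ of an $n$-reduced network, every polynomial $g$ of degree at most $D$, and every $0<\varepsilon\le1$. Here $r$ acts componentwise.*

The exponent does not depend on $N$, and we will need this.

*Proof.* Take $r$ from Lemma 3.2 with degree bound $nD$. Constants below depend only on $n,D,r$. Let $m\le n$ be the number of rows of $W$.

There is a unit vector $v$ with $|w\cdot v|\ge c|w|$ for all the vectors $w=W_j$ and $w=W_i-W_j$, since for small $c$ the excluded bands do not cover the sphere. Put $\ell_j(t)=(W_j\cdot v)t+\varepsilon b_j$. These functions lie in a fixed compact set of nonconstant affine functions. Each difference $\ell_i-\ell_j$ has a coefficient of size at least $c\varepsilon$. After decreasing $c$, there is thus $t_0\in[0,1]$ with $|\ell_i(t_0)-\ell_j(t_0)|\ge c\varepsilon$ for all $i\ne j$.

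Newton's formula reads

$$r(\ell_j)=\sum_{i\le j}A_{ji}(t)\,r[\ell_1,\dots,\ell_i],\qquad A_{ji}=\prod_{s<i}(\ell_j-\ell_s).$$

The triangular matrix $A(t_0)$ has bounded entries, and its determinant has size at least $(c\varepsilon)^{m(m-1)/2}$. Its inverse therefore has norm at most $C\varepsilon^{-n^2}$.

Let $G(t,y)=g(A(t)y)$. This polynomial has total degree at most $nD$, and degree at most $D$ in $y$. From $g(y)=G(t_0,A(t_0)^{-1}y)$ we get $\|g\|\le C\varepsilon^{-n^2D}\|G\|$. On the other hand, Lemma 3.2(b) and compactness give

$$\max_{|t|\le1}\big|G(t,r[\ell_1],\dots,r[\ell_1,\dots,\ell_m])\big|\ge c\|G\|.$$

The left side equals $\max_{|t|\le1}|g(r(tWv+\varepsilon b))|$. ∎

Fix $n$ and put $D_n=1$. For $l=n,n-1,\dots,1$ in turn, set

$$K_l=n^2D_l,\qquad p_l=K_l+2n+2,$$

take $r_l$ from Lemma 3.3 with $D=D_l$ and $N=2p_l$, and set $D_{l-1}=D_l\deg r_l$. Then, starting from $R_0=1$, define

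$$Q_l=n^2R_{l-1}+n,\qquad R_l=1+\max_{|y|\le Q_l}|r_l(y)|.$$

Let $\tilde r_l$ be any smooth function that equals $r_l$ on $[-Q_l,Q_l]$ and is $O(|y|^{2n})$ at infinity. For $T>1$ define

$$T_0=T,\qquad T_l=T_{l-1}^{\,p_l},\qquad B_{n,T}(z)=\sum_{l=1}^nT_l\,\tilde r_l(z/T_{l-1}).$$

Since $|\tilde r_l(y)|\le C\min(|y|^{2p_l},|y|^{2n})$, the $l$-th summand satisfies

$$|T_l\,\tilde r_l(z/T_{l-1})|\le C\min\Big\{(z^2/T_{l-1})^{p_l},\ T_l|z|^{2n}\Big\}. \tag{3.4}$$

On a fixed compact set, $B_{n,T}$ is for large $T$ a polynomial of bounded degree. So it tends to zero there, together with all its derivatives, as $T\to\infty$.

**Proposition 3.3 (One block).** *Fix $n$, the functions $\tilde r_l$, and $C_0>0$. The following holds for all sufficiently large $T$. If a function $\sigma$ satisfies*

$$|\sigma(z)-B_{n,T}(z)|\le C_0(1+|z|)^{2n}\qquad(|z|\le T_n),$$

*then no $n$-reduced network with activation $\sigma$ and $(a_0,a)\ne0$ vanishes identically.*

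*Proof.* Constants are independent of $T$, of $\sigma$ and of the network. Put $\varepsilon_l=1/T_{l-1}$.

Let $|y|\le Q_l$ and $z=T_{l-1}y$. For large $T$ we have $|z|\le T_n$. By (3.4), the summands of index $j<l$ are $O(T_{l-1}^{2n+1})$. Those of index $j>l$ are $O(1)$, because $T_{j-1}\ge T_{l-1}^2$. Hence

$$\sigma(T_{l-1}y)/T_l=r_l(y)+O(\varepsilon_l^{K_l+1})\qquad(|y|\le Q_l). \tag{3.5}$$

Evaluate the network at $x=Ty^0$ with $y^0\in[-1,1]^d$, and put $y^l=h^l/T_l$. For large $T$, induction using (3.5) gives

$$|y^l|_\infty\le R_l,\qquad y^l=r_l(W^ly^{l-1}+\varepsilon_lb^l)+O(\varepsilon_l^{K_l+1}).$$

Define polynomials by

$$g_L(y)=a_0+T_L\,a\cdot y,\qquad g_{l-1}(y)=g_l\big(r_l(W^ly+\varepsilon_lb^l)\big).$$

Then $\deg g_l\le D_l$, so Lemma 3.3 gives

$$\varepsilon_l^{K_l}\|g_l\|\le C\|g_{l-1}\|. \tag{3.6}$$

In particular $g_0\ne0$. On the cube of radius $R_l$, the Lipschitz constant of $g_l$ is at most $C\|g_l\|$. Thus

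$$|g_l(y^l)-g_{l-1}(y^{l-1})|\le C\varepsilon_l^{K_l+1}\|g_l\|\le C\varepsilon_l\|g_{l-1}\|.$$

Since $\varepsilon_{l+1}\le\varepsilon_l^{K_l+1}$, (3.6) also gives $\varepsilon_{l+1}\|g_l\|\le C\varepsilon_l\|g_{l-1}\|$ for $l<L$. Each of the errors above is therefore at most $C\varepsilon_1\|g_0\|$. Summing over $l$,

$$|H(Ty^0)-g_0(y^0)|\le C\|g_0\|/T .$$

If $T>C$, then $H(Ty^0)\ne0$ at a point where $|g_0(y^0)|=\|g_0\|$. ∎

## 4 Thresholds for General Neurons

We now combine these preparations, beginning with stability under perturbation.

**Theorem 4.1 (Lower bound).** *Let $\sigma$ be continuous and of polynomial growth. For every $\varepsilon>0$ there is a smooth $\tau$ with $\sup|\tau-\sigma|\le2\varepsilon$ that is not independent to depth 6.*

*Proof.* Take $\tau_0=\sigma$. Choose the intervals $I_j$ so that $\sigma$ oscillates by at most $\varepsilon$ on each. Pick $c_j\in\sigma(I_j)$ and let $J_j=[c_j-\varepsilon,c_j+\varepsilon]$. Admissible functions lie within $2\varepsilon$ of $\sigma$, so they share one polynomial bound. By Proposition 3.1, the four networks $y\mapsto N_i(y/\varepsilon)$ satisfy the hypothesis of Proposition 3.2 with $L=3$. ∎

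**Theorem 4.2 (Matching example).** *Let $\omega:[0,\infty)\to[1,\infty)$ be nondecreasing and not bounded by a polynomial.*

*(a) There is an analytic $\sigma$ with $|\sigma(x)|\le\omega(|x|)$ such that $\sigma+e$ is independent for every function $e$ of polynomial growth.*

*(b) If $\omega(x)/x^K\to\infty$ for every $K$, then $\sigma$ can also be chosen regular.*

No continuity of $e$ is assumed.

*Proof.* We first choose the functions $\tilde r_l$, for each $n$, so that

$$\liminf_{T\to\infty}\ \sup_z\frac{|B_{n,T}(z)|}{\omega(|z|)}=0. \tag{4.1}$$

Let $\chi_l\ge0$ be smooth, compactly supported, and equal to 1 on $[-Q_l,Q_l]$.

For (a), take $\tilde r_l=\chi_lr_l$. Then $|B_{n,T}|\le CT^{p}$ with $p=p_1\cdots p_n$. There are arbitrarily large $X$ with $\omega(X)\ge X^{3p+1}$. Set $T=X^3$. For $|z|\le X$, (3.4) gives $|B_{n,T}(z)|\le C/X$. For $|z|\ge X$ we have $|B_{n,T}(z)|\le CX^{3p}\le C\omega(|z|)/X$. This proves (4.1).

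For (b), take

$$\tilde r_l(y)=\int_0^y\frac{(y-s)^{2n-1}}{(2n-1)!}\,\chi_l(s)\,r_l^{(2n)}(s)\,ds .$$

This equals $r_l$ on $[-Q_l,Q_l]$ and is $O(|y|^{2n-1})$ at infinity. By (3.4), $|B_{n,T}(z)|\le C\omega(|z|)/T$, which proves (4.1). For this choice, $B_{n,T}^{(2k)}$ is positive off the origin if $k<n$, and has compact support if $k\ge n$.

In either case, choose $B_n=B_{n,T}$ successively for $n=1,2,\dots$, and let $X_n$ denote the corresponding number $T_n$. At step $n$ we can take $T$ so that the following hold.

1. Proposition 3.3 applies with $C_0=n+1+\sup_z\big(|\sum_{j<n}B_j(z)|\,(1+|z|)^{-2n}\big)$.
2. $|B_n(z)|\le2^{-n-1}\omega(|z|)$ for all $z$.
3. $B_n$ and its first $n$ derivatives have absolute value at most $2^{-n}$ for $|z|\le\max(n,X_1,\dots,X_{n-1})$.

Then $\sigma_\infty=\sum_nB_n$ is smooth and $|\sigma_\infty(z)|\le\omega(|z|)/2$.

Given $e$ of polynomial growth and a reduced network with $(a_0,a)\ne0$, choose $n$ so that the network is $n$-reduced and $|e(z)|\le n(1+|z|)^{2n}$. On $|z|\le X_n$ the later blocks sum to at most 1 in absolute value. Hence $\sigma_\infty+e$ satisfies the hypothesis of Proposition 3.3, and the network does not vanish identically. By Lemma 2.1, $\sigma_\infty+e$ is independent.

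Whitney's theorem gives an analytic $\sigma$ within $1/2$ of $\sigma_\infty$. The difference can be absorbed into $e$, which proves (a).

In case (b), there are increasing numbers $x_k\ge2k$ such that $\sigma_\infty^{(2k)}(x)>0$ for $|x|\ge x_k$. Use Whitney's theorem with $\eta\le1/2$ and with $\eta(x)<\sigma_\infty^{(2k)}(x)$ whenever $|x|\ge x_k$. These are locally finitely many conditions on $\eta$. Every derivative of $\sigma$ of even order is then positive near $\pm\infty$. So $\sigma$ and each of its derivatives is increasing or convex near each end, and $\sigma$ is regular. ∎

**Corollary 4.1 (Exact threshold).** *For a nondecreasing $\omega:[0,\infty)\to[1,\infty)$, the following are equivalent.*

*(a) There are a continuous $\sigma$ with $|\sigma(x)|\le\omega(|x|)$ and an $\varepsilon>0$ such that every smooth function within uniform distance $\varepsilon$ of $\sigma$ is independent.*

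*(b) The function $\omega$ is not bounded by a polynomial.*

### 4.1 Criteria That Use Only the Order of Growth

The argument of [1] tolerates multiplication of the activation by any factor lying between two positive constants. This is a stronger kind of stability, and it has a higher threshold.

**Theorem 4.3.**

*(a) Suppose $\log\omega(x)/x\to\infty$. There is a continuous $\rho\ge1$, with $\rho(x)\le\omega(|x|)$ for large $|x|$, such that every $\sigma\asymp\rho$ is independent.*

*(b) Let $\rho\ge1$ be continuous, with $\rho(x)=O(e^{K|x|})$ at one of the two ends for some $K$. Then some smooth $\sigma\asymp\rho$ is not independent.*

*Proof.* (a) We use the ordered growth argument of [1, Section 3.1], but distinguish the two ends by a much smaller factor. Choose a continuous nondecreasing $\gamma$ on $[0,\infty)$ with $\gamma(0)=0$ and $\gamma\to\infty$, such that $x\gamma(x)+\sqrt{\gamma(x)}\le\log\omega(x)$ for large $x$. For $y\ge0$ put

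$$\log\rho(-y)=\int_0^y\gamma,\qquad\log\rho(y)=\int_0^y\gamma+\sqrt{\gamma(y)} .$$

Then $\rho(y)/\rho(-y)\to\infty$. Also, if $y'\ge y+c$ for a fixed $c>0$, then for any choice of the two signs

$$\log\rho(\pm y')-\log\rho(\pm y)\ge c\gamma(y)-\sqrt{\gamma(y)}\longrightarrow\infty\qquad(y\to\infty). \tag{4.2}$$

Restrict a reduced network to a generic line through the origin, so that it remains reduced and $d=1$. We show that, as $x\to\infty$, the components of $h^l$ tend to $+\infty$ and the ratio of any two of them tends to $0$ or $\infty$. This implies their linear independence together with 1.

The claim holds for $h^0=x$. If it holds for $h^{l-1}$, every affine combination of its components with nonzero weights tends to $+\infty$ or $-\infty$. In particular, each pre-activation $u_j$ in layer $l$ does. For $i\ne j$, the function $|u_i|-|u_j|$ is eventually an affine combination too. If it is unbounded or a nonzero constant, (4.2) applies. Otherwise it is zero, and since the rows are distinct, $u_i=-u_j$. In that case we use $\rho(y)/\rho(-y)\to\infty$. This completes the induction.

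(b) Reflecting the activation preserves independence. So we may assume, after increasing $K$, that $0\le\log\rho(y)\le Ky$ for $y\ge4$. For $\nu\ge1$, the mean of $\Delta\log\rho$ over the integers in $[4^\nu,2\cdot4^\nu-1]$ has absolute value at most $2K$. That interval therefore contains a point $z_\nu$ with $|\Delta\log\rho(z_\nu)|\le2K$. Multiplying $\rho$ by a continuous factor with values in $[1,e^{2K}]$, we obtain $\tau_0$ with $\Delta\tau_0(z_\nu)=0$ for all $\nu$.

Choose the intervals $I_j$ so that all $z_\nu$ and $z_\nu+1$ are endpoints, and so that $\tau_0(I_j)\subset J_j:=[c_j,8c_j]$, where $c_j=\min_{I_j}\tau_0\ge1$. Each $J_j$ contains some $z_\nu$. Every admissible $\tau$ satisfies $\tau\asymp\rho$ and $\Delta\tau(z_\nu)=0$. Now apply Proposition 3.2 with the single network $\Delta\tau$ and $B=0$. ∎

## 5 Two-layer and Three-layer Neurons

The activations built in Theorem 4.1 are constant on intervals, so one might hope that analyticity rules out such failures. We show that it does not, for a class that includes all Lipschitz activations.

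### 5.1 Analytic Activations with Dependent Three-layer Neurons

**Theorem 5.1.** *Let $S\ge0$, and let $\sigma\in C^S(\mathbb R)$ have a uniformly continuous $S$-th derivative. Put $q=\lceil S/2\rceil+1$. For every $\varepsilon>0$ there is an analytic $\tilde\sigma$ with $\|\tilde\sigma-\sigma\|_S<\varepsilon$ for which a reduced three-layer network, with hidden widths $4q+2$ and $8q+4$ and with $a\ne0$, vanishes identically.*

We add a small, rapid copy of $\sin x+\cos2x$ to a smoothed version of $\sigma$. A finite difference isolates this oscillation up to a small error. Its even and odd parts satisfy $\cos2x+2\sin^2x=1$, and we correct the oscillation so that a nearby identity holds exactly.

Using oscillations to absorb an error through a quadratic term goes back to Nash [11]. Lemma 5.1 is a difference analogue of Gromov's algebraic inversion of underdetermined differential operators [12, §2.3.8]. Extracting powers from an activation by small weights is standard in approximation theory [13].

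Let $\mathcal B$ be the real Banach algebra of bounded holomorphic functions on $\{|\operatorname{Im}x|<1\}$ that are real on $\mathbb R$, with the supremum norm. Write $f_+$ and $f_-$ for the even and odd parts of $f$, and $\mathcal B_+$ for the even subspace. Define

$$\mathsf Tf(x)=f(x+2\pi/3),\qquad p(z)=\Big(\frac{2-z-z^{-1}}3\Big)^q,\qquad P=p(\mathsf T).$$

The operator $P$ is a difference of order $2q$. It commutes with reflection and fixes $f_0(x)=\sin x+\cos2x$.

**Lemma 5.1.** *There is a bounded linear map $R:\mathcal B_+\to\mathcal B$ such that*

$$(PRr)_++4\sin x\,(PRr)_-=r\qquad(r\in\mathcal B_+).$$

*Proof.* Let $\zeta=e^{2\pi i/3}$. The only zero of $p$ is $1$. So there are Laurent polynomials $U,V$ with

$$p(z)U(z)+p(\zeta z)p(\zeta^2z)V(z)=1 .$$

Put

$$X=U(\mathsf T)r+e^{2ix}p(\zeta\mathsf T)V(\mathsf T)r,\qquad Y=\frac{e^{ix}}{2i}\,p(\zeta^2\mathsf T)V(\mathsf T)r .$$

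Both are holomorphic on the strip and bounded by $C\|r\|$. We have $P(e^{ijx}g)=e^{ijx}p(\zeta^j\mathsf T)g$ and $4e^{ix}\sin x=2i(1-e^{2ix})$. With $w=p(\zeta\mathsf T)p(\zeta^2\mathsf T)V(\mathsf T)r$, this gives

$$PX+4\sin x\,PY=PU(\mathsf T)r+e^{2ix}w+(1-e^{2ix})w=r .$$

Replace $X(x)$ by $\frac12\big(X(x)+\overline{X(\bar x)}\big)$, and likewise for $Y$. The identity persists, and now $X,Y\in\mathcal B$. Its even part is $PX_++4\sin x\,PY_-=r$. Set $Rr=X_++Y_-$. ∎

*Proof of Theorem 5.1.*

*Step 1: smoothing.* Let $\psi$ be a real Schwartz function whose Fourier transform has compact support and equals 1 near $0$. Then $\int\psi=1$, the higher moments of $\psi$ vanish, and $\psi$ is entire with rapid decay in horizontal strips. Put $\psi_\lambda=\lambda\psi(\lambda\,\cdot)$ and $\sigma_0=\sigma*\psi_\lambda$.

The modulus of continuity $\mu$ of $\sigma^{(S)}$ satisfies $\mu(t)\le C(1+t)$. For $j\le S$, Taylor's formula gives

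$$\sup|\sigma_0^{(j)}-\sigma^{(j)}|\le\int|t|^{S-j}\mu(|t|)\,|\psi_\lambda(t)|\,dt\longrightarrow0\qquad(\lambda\to\infty).$$

Fix $\lambda$ with $\|\sigma_0-\sigma\|_S<\varepsilon/2$. The function $\sigma_0$ is entire, and

$$\sigma_0^{(2q)}(x+iy)=\int\big(\sigma^{(S)}(x-t)-\sigma^{(S)}(x)\big)\,\psi_\lambda^{(2q-S)}(t+iy)\,dt$$

is bounded for $|y|\le1$. Hence, for $M\ge1$,

$$\eta_M:=M^{S+1}P\big[\sigma_0(\cdot/M)\big]\in\mathcal B,\qquad\|\eta_M\|\le CM^{S+1-2q}\le C/M. \tag{5.1}$$

*Step 2: an implicit equation.* Let $c_j=c_j(f)$ be the Taylor coefficients of $f\in\mathcal B$ at $0$, so $|c_j|\le\|f\|$. Note that $c_1(f_0)=1$ and $c_2(f_0)=-2$. Near $(0,f_0)\in\mathbb R\times\mathcal B$ define

$$\Phi(t,f)=\sum_{j\ge0}t^{2j}\Big(\frac{c_{2j+1}}{c_1}\,f_+^{\,2j+1}+\frac{2c_{2j+2}}{c_2}\,f_-^{\,2j+2}\Big)-1 .$$

The series and its derivative converge uniformly on a neighborhood where $|t|\,\|f\|<1/2$. So $\Phi$ is a $C^1$ map into $\mathcal B_+$. We have $\Phi(0,f)=f_++2f_-^2-1$, while for $t\ne0$

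$$\Phi(t,f)(x)=\frac{f_-\big(tf_+(x)\big)}{tc_1}+\frac{2\big(f_+(tf_-(x))-c_0\big)}{t^2c_2}-1. \tag{5.2}$$

Consider the equation

$$\Phi(t,\ f_0+\eta+PRr)=0,\qquad r\in\mathcal B_+ .$$

It holds at $(t,\eta,r)=(0,0,0)$. By Lemma 5.1, the derivative in $r$ at that point is the identity. The implicit function theorem gives a solution with $\|r\|\le1$ for all small $t$ and all small $\eta\in\mathcal B$.

*Step 3: the activation.* Fix a small $t\ne0$. For large $M$, (5.1) lets us take $\eta=\eta_M$. With the resulting $r$, put

$$\tilde\sigma(x)=\sigma_0(x)+M^{-S-1}(f_0+Rr)(Mx).$$

This function is analytic, and Cauchy's estimates give $\|\tilde\sigma-\sigma_0\|_S\le C/M$. Fix $M$ so large that this is less than $\varepsilon/2$.

Write $p(z)=\sum_{|j|\le q}\alpha_jz^j$; every $\alpha_j$ is nonzero. The solution $f=f_0+\eta_M+PRr$ is

$$f(x)=M^{S+1}\sum_{|j|\le q}\alpha_j\,\tilde\sigma\Big(\frac{x+2\pi j/3}M\Big).$$

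So $f_+$ and $f_-$ are combinations of the $4q+2$ neurons $\tilde\sigma\big((\pm x+2\pi j/3)/M\big)$, and their two coefficient vectors are linearly independent. By (5.2), the identity $\Phi(t,f)=0$ is a linear relation between the constant function and the $8q+4$ neurons

$$\tilde\sigma\Big(\frac{\pm tf_+(x)+2\pi j/3}M\Big),\qquad\tilde\sigma\Big(\frac{\pm tf_-(x)+2\pi j/3}M\Big),\qquad|j|\le q,$$

each of which has a nonzero coefficient. In both hidden layers the rows are distinct and the weight rows are nonzero. ∎

**Corollary 5.1 (Analytic threshold).** *Let $\sigma$ be regular. Suppose that, for some $S$ and some $\varepsilon>0$, every analytic $\tilde\sigma$ with $\|\tilde\sigma-\sigma\|_S<\varepsilon$ is independent to depth 2. Then at one of the two ends, $|\sigma(x)|/|x|^K\to\infty$ for every $K$.*

*Proof.* Otherwise there is an integer $S'\ge S$ with $\liminf|\sigma(x)|/|x|^{S'}<\infty$ at both ends. By regularity, $\sigma^{(S')}$ has a limit in $[-\infty,\infty]$ at each end. By L'Hôpital's rule, $S'!\,\sigma(x)/x^{S'}$ has the same limits, so they are finite. Thus $\sigma^{(S')}$ is uniformly continuous, and Theorem 5.1 gives a contradiction. ∎

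**Remark 5.1.** By Theorem 4.2(b), no specific superpolynomial rate can be required in this conclusion. For regular activations, this settles the question in the setting of [1, Proposition 4.1(a)], namely analytic functions with any of the norms $\|\cdot\|_S$.

### 5.2 Two Layers Are Not Enough

Let $s(x)=10+\log(1+e^x)$ and $\sigma_*=\sqrt s/\log s$. This activation is analytic, increasing, Lipschitz and regular.

**Proposition 5.1.** *For every bounded measurable $e$, the activation $\tau=\sigma_*+e$ is independent to depth 1.*

*Proof.* We have $\tau(x)=\sqrt x/\log x+O(1)$ at $+\infty$, and $\tau(x)=O(1)$ at $-\infty$. Restricting to a generic line reduces to $d=1$. Suppose $\sum_ja_j\tau(w_jx+b_j)$ is constant, where the pairs $(w_j,b_j)$ are distinct and all $a_j,w_j$ are nonzero.

By the Vandermonde determinant, there is a least $r\ge0$ for which some number

$$c_w=\frac{(-1/w)^r}{r!}\sum_{j:\,w_j=w}a_jb_j^r$$

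is nonzero. Replacing $x$ by $-x$ if needed, we may assume that $c_w\ne0$ for some $w>0$.

Take a nonzero $\varphi\in C_c^\infty(0,\infty)$ with $\int\varphi=0$. Put $x=\lambda t$, integrate the relation against $\varphi(t)$, and translate each term. This gives

$$\sum_w\int\tau(w\lambda t)\sum_{j:\,w_j=w}a_j\,\varphi\Big(t-\frac{b_j}{w\lambda}\Big)\,dt=0 .$$

As $\lambda\to\infty$, the inner sum is $c_w\lambda^{-r}\varphi^{(r)}(t)+O(\lambda^{-r-1})$, with support in a fixed compact subset of $(0,\infty)$. Multiplying by $\lambda^{r-1/2}$ and using the asymptotics of $\tau$, we get

$$\sum_{w>0}c_w\int\frac{\sqrt{wt}\;\varphi^{(r)}(t)}{\log\lambda+\log(wt)}\,dt=O(\lambda^{-1/2}).$$

All coefficients in the expansion of the left side in powers of $1/\log\lambda$ must therefore vanish. Up to sign, they are the derivatives at $z=1/2$ of the entire function

$$\Big(\sum_{w>0}c_ww^z\Big)\int t^z\varphi^{(r)}(t)\,dt .$$

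Neither factor is identically zero, which is a contradiction. ∎

Applied to $\sigma_*$, Theorem 5.1 thus produces activations that have no two-layer relation at all. Their three-layer relations cannot be explained by oddness, periodicity, or any other affine symmetry in the sense of [4].

## 6 Discussion and Conclusion

The doubly exponential growth in [1] serves two purposes, and they have different thresholds. To deduce independence from the order of growth alone, any superexponential rate is enough and exponential growth is not. To obtain a uniform neighborhood of independent activations, a nondecreasing growth bound is enough exactly when it is not polynomially bounded. For Lipschitz activations, independence fails on a uniformly dense set of analytic functions, already with hidden widths 6 and 12. No condition that is open in the uniform norm can therefore certify it for such an activation.

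Three questions remain open here. The counterexamples in Theorem 4.1 are smooth, and we have obtained analytic ones only when a derivative of some order is uniformly continuous. We also do not know whether the counterexamples in Theorem 4.3(b) can always be made analytic. Finally, the least depth that works in Theorem 4.1 lies between 2 and 6, and we have not determined it.
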